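# Probe and Adjust When Links Are Expensive

Claude

*Autonomous unpublished manuscript*

**Abstract** Probe and adjust is known to learn the efficient circle in the $N$-player Bala-Goyal game (one-way flow, no decay) when the cost $c$ of a link is below 1. We determine, up to an additive constant, how far this long-run result extends to costs $1<c<N-1$ when each player may have her own probe rate. If the rates vanish at the same order, the empty network always retains positive probability. We find the exact order of the probability of a circle, which tends to zero once $c$ passes roughly $\sqrt N$. If player $i$ probes at rate $\varepsilon^i$, circles have probability tending to one for every $c<\lfloor N/2\rfloor$. If $c>\lfloor N/2\rfloor+3$, the empty network has probability tending to one for every choice of vanishing rates.

## 1 Introduction

Low-rationality game theory promises that efficient social structures do not require sophisticated agents. To assess this promise we need to know where it gives out. A good test case is *probe and adjust*, under which a player occasionally tries a random action and keeps it if it does better than her action did in the preceding period. Huttegger, Skyrms and Zollman (2013) prove that such players spend almost all of the long run at strict Nash equilibria in any *weakly better reply game*. In the network game of Bala and Goyal (2000), it follows that they learn to form a circle.

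This conclusion comes with two restrictions. A link must cost less than one piece of information (their footnote 8), and all players must probe at rates of the same order (their footnote 6). The authors conjecture that the game remains a weakly better reply game at higher costs. The conjecture is true, but it leaves the question of efficiency open. For $1<c<N-1$ the empty network is a strict equilibrium too, and the dynamics has to select.

We show that the two restrictions are connected. With rates of the same order, the circle result fails for every $c$ in this range. With the rates $\varepsilon,\varepsilon^2,\varepsilon^3,\dots$, which are of just the kind that footnote 6 excludes, it holds for all $c<\lfloor N/2\rfloor$. Our main result is that no choice of rates, however finely tuned, takes it beyond $\lfloor N/2\rfloor+3$.

Several lines of work are related. Bala and Goyal (2000) prove that best response with inertia ends at a circle or at the empty network. Selection among networks under best response with mistakes is studied by Feri (2007) for two-way flow and by Cui et al. (2013) for one-way flow. In those models a mistake is adopted whatever it earns, whereas a probe has to pass a payoff test. Efficient outcomes can be selected by richer payoff-based rules that use moods or aspiration levels (Pradelski and Young 2012; Chasparis et al. 2013).

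The idea of putting players on different time scales is familiar from Leslie and Collins (2003). Bergin and Lipman (1996) show that mutation rates which depend on the *state* can select any long-run outcome of the unperturbed dynamics. Our rates depend only on the *player*, and we find that this freedom has considerable but limited power. The proofs are in the tradition of Freidlin and Wentzell (1984) and Young (1993).

We first describe the learning rule and the game. We then consider rates of the same order, staggered rates, and arbitrary rates. Proofs are in the appendix.

## 2 Probe and Adjust

Player $i$ has a probe rate $\varepsilon_i\in(0,1/2]$, and we write $\varepsilon=\max_i\varepsilon_i$. The rule has two parts.

*Probe:* Unless she probed in the last period, player $i$ repeats her action with probability $1-\varepsilon_i$. With probability $\varepsilon_i$ she plays a uniformly random action. Players randomize independently.

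*Adjust:* In the period after a probe she keeps the new action if it earned more than she earned in the period before the probe. She returns to the old action if it earned less. After a tie she returns with a fixed probability $q\in(0,1)$.

Call a period *quiet* if nobody probes. The probes between two successive quiet periods form a *burst*, which may be empty. The profiles played in quiet periods form a Markov chain, and a *step* means a step of this chain. In our game it has a unique stationary distribution $\pi$. All but a fraction $O(\varepsilon)$ of periods are quiet, so $\pi$ also gives the long-run frequencies of play up to $O(\varepsilon)$.

We write $x\lesssim y$ for $x=O(y)$ as $\varepsilon\to0$, and $x\asymp y$ if $x\lesssim y\lesssim x$. The game and $q$ are held fixed.

## 3 The Bala-Goyal Game

There are $N\ge3$ players. An action $a_i$ is a set of other players to whom $i$ links. She is *inactive* if $a_i=\emptyset$. Her *reach* $R_i(a)$ is the number of other players to whom she has a directed path, and her payoff is

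$$u_i(a)=R_i(a)-c\,|a_i|.$$

Throughout, $1<c<N-1$. The strict Nash equilibria are the empty network $\mathbf 0$ and the circles, that is, the directed cycles through all players (Bala and Goyal 2000). We write $\mathcal C$ for the set of circles. A circle gives everybody the largest possible payoff, $N-1-c$.

A *weakly better reply* is an action that earns at least as much as the current one against the current opponents. The conjecture mentioned above is the following.

**Proposition 1** *For $1<c<N-1$, every profile is connected to $\mathbf 0$ or to a circle by a sequence of unilateral weakly better replies.*

This is essentially implicit in Bala and Goyal's convergence theorem, and we claim no novelty for it. It falls out of a lemma that we need anyway.

Selection is driven by two kinds of burst, each consisting of two probes.

*Boost:* Player $j$ probes the action of linking to everybody. In the same period $i$ probes an action $y$ that gives her a path to $j$. Then $i$ earns $N-1-c|y|$, and she keeps $y$ with probability at least $1-q$ if this is no less than she earned before. That condition always holds when $|y|=1$. Player $j$ earns the lowest possible payoff and ends with her old action.

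*Cut:* Suppose $a_i=\{j\}$. Player $j$ probes $\emptyset$, and in the next period so does $i$. Then $i$ compares $0$ with $1-c$ and becomes inactive.

Boosts can make everybody link to player 1, and cuts can then make them inactive. After that, player 1 can drop her links. So $\mathbf 0$ can be reached from every profile, and $\pi$ is unique.

## 4 Probe Rates of the Same Order

**Theorem 2** *Let $1<c<N-1$, and suppose that $\varepsilon_i\asymp\varepsilon$ for all $i$. Put*

$$b=\left\lceil\frac{\lceil c\rceil-1}{\lfloor (N-1)/c\rfloor}\right\rceil .$$

*Then $\pi(\mathbf 0)\asymp1$ and $\pi(\mathcal C)\asymp\varepsilon^{\,b-1}$. In particular, $\pi(\mathcal C)$ never tends to one. It stays bounded away from zero if and only if $c(\lceil c\rceil-1)\le N-1$.*

The last condition holds for $c\le\sqrt{N-1}$ and fails for $c\ge\sqrt{N-1}+1$.

The intuition is that destruction is easier than construction. One cut turns a circle into a path, and the path can unravel from its end without further coincidences. Starting from $\mathbf 0$, however, linking becomes worthwhile only after $\lceil c\rceil-1$ links are in place. One boost can induce a player to buy $\lfloor(N-1)/c\rfloor$ links, so $b$ boosts are needed.

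## 5 Staggered Probe Rates

Unravelling depends on the players having similar speeds. If a slow player drops out, faster players can close the circle without her long before the next slow player moves.

**Theorem 3** *Let $1<c<\lfloor N/2\rfloor$, and let $\varepsilon_i=\varepsilon^i$ for $i=1,\dots,N$. Then $\pi(\mathcal C)=1-O(\varepsilon)$.*

Here is a heuristic for the bound. Roughly the first $c$ players to join a network need a boost, and each costs a factor $\varepsilon$ in probability. The remaining $N-c$ join willingly and need a cut in order to leave, so each contributes a factor $1/\varepsilon$. The odds of the circle against the empty network should therefore be about $\varepsilon^{2c-N}$. Staggering the rates is what prevents a single cut from undoing all the gains.

## 6 Arbitrary Probe Rates

The heuristic does not show that staggering is optimal. A slow player might acquire many links and shelter a network of faster ones. Fast players might be locked in behind long paths of slow ones. Rates need not separate into distinct time scales at all. Nevertheless, none of this moves the threshold by more than a constant.

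**Theorem 4** *Let $\lfloor N/2\rfloor+3<c<N-1$. There is a constant $K_0=K_0(N,c,q)$ such that, for all probe rates $\varepsilon_1,\dots,\varepsilon_N\in(0,1/2]$,*

$$\pi(\mathbf 0)\ge1-K_0\max_i\varepsilon_i .$$

For an illustration, take $N=101$ and $c=49.5$. With equal rates, circles have probability of order $\varepsilon^{24}$. With staggered rates their probability tends to one. Raise the cost above 53, and all vanishing rates select the empty network, although a circle would pay every player more than 46 at a cost of 53.5.

## 7 Conclusion

When links are expensive, the success of probe and adjust depends on diversity in how often the players experiment. Diversity extends the range of costs for which the circle is learned from $c<1$ to $c<\lfloor N/2\rfloor$, and it cannot extend it much further.

There are limitations. We have not decided whether some rates select the circle when $\lfloor N/2\rfloor\le c\le\lfloor N/2\rfloor+3$. Our results also concern the long run for fixed $N$. In Theorem 3 the slowest player probes about once in $\varepsilon^{-N}$ periods, so that theorem offers no comfort about speed.

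## Appendix A: Preliminaries and Proof of Proposition 1

The *flow* from $W$ to $W'$ is the stationary probability of being in $W$ and stepping to $W'$. The flow into any set equals the flow out of it. We use three further facts.

**(F1)** A burst contains at least $p$ probes, including one by $i$, with probability $O(\varepsilon_i\varepsilon^{p-1})$. Any particular possible burst has probability of the order of the product of the rates of its probes. A lone probe by $i$ can only lead to a weakly better reply, and it leads to each one with probability $\asymp\varepsilon_i$.

**(F2)** A probe that adds $k$ links is kept only if the player's reach exceeds that of the previous period by at least $ck$.

**(F3)** Write $\varepsilon_i=\varepsilon^{\beta_i}$. For each profile $a$, either $\pi(a)=0$ for all rates, or $\pi(a)$ is within constant factors of $\varepsilon^{\gamma_a(\beta)}$. The constants do not depend on the rates. The function $\gamma_a$ is continuous, and it is integer-valued when all $\beta_i$ are integers.

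Fact (F3) follows from the Markov chain tree theorem. It says that, in a finite irreducible chain, the stationary probability of a state is proportional to the sum, over spanning trees directed toward that state, of the products of the transition probabilities on their edges (Freidlin and Wentzell 1984, Ch. 6). Apply it to the recurrent class of the chain that records the last two profiles and the current probers. Each positive transition probability is within constant factors of a product of rates. So $\gamma_a$ is a difference of two minima of finitely many linear forms with integer coefficients.

Call a profile *barren* if every reach is at most $c$. In a barren profile, $\emptyset$ is a weakly better reply for everybody.

A *background* $F$ at level $n$ specifies the actions of players $n+1,\dots,N$. It is *orderly* if its links form disjoint paths $P_1,\dots,P_n$, where $P_h$ ends at player $h$ and may consist of $h$ alone. Players outside these paths are then inactive. The first vertex $t_h$ of $P_h$ is its *head*. A player $m\le n$ can always *clean* her action, by moving each link into a path to that path's head and deleting all other links. This is a weakly better reply.

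The *good* actions of player $n$ are $\{t_1\},\dots,\{t_{n-1}\}$ if $n\ge2$, and $\{t_1\}$ if $n=1$. If $n\ge2$ and $x$ is good, then $(F,x)$ is orderly at level $n-1$. A *tour* is an extension of $F$ in which players $1,\dots,n$ have one link each and join $P_1,\dots,P_n$ into a single cycle. In a tour that is not barren, each of these players is playing her unique best reply.

A set $\mathcal L$ of extensions of $F$ is *closed* if the following holds. Whenever $a\in\mathcal L$ and $y$ is a weakly better reply at $a$ for a player $m\le n$, some profile in $\mathcal L$ has $m$ playing $y$ and all players above $m$ playing as in $a$. Nothing is assumed about the players below $m$.

**Lemma 5** *Let $F$ be orderly at level $n$. Let $\mathcal L$ be nonempty and closed, and contain no barren profile. Then player $n$ plays a good action in some profile of $\mathcal L$.*

*Proof.* At any profile of $\mathcal L$, let player 1 switch to a best reply with links to heads only. The result is in $\mathcal L$, and her payoff is positive. Otherwise she could switch to $\emptyset$. The resulting profile is not barren, so some other player has reach above $c$, and a link to that player would be profitable. This settles the case $n=1$, so let $n\ge2$.

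Among the actions that $n$ plays in $\mathcal L$, choose $x$ with the fewest links. After cleaning, $x$ consists of heads. We claim that $|x|\le1$.

Suppose that $v_1,v_2\in x$ are distinct. Give an action $y$ the score $|y\cap x|$ if it consists of heads, and $-1$ otherwise. Among the profiles of $\mathcal L$ in which $n$ plays $x$, choose $a$ to maximize lexicographically the scores of players $n-1,n-2,\dots,1$. By closedness, no player below $n$ has a weakly better reply with a higher score. In particular, all their links go to heads.

Delete the links of $n$, and let $V_s$ be the set of vertices reachable from $v_s$, including $v_s$. Each $V_s$ is a union of paths $P_h$. Since $x$ is minimal, $|V_s|>c$, and no element of $x$ is reachable from another. There are two cases.

- *$V_1$ and $V_2$ meet.* Since $v_1\notin V_2$, some link $u\to w$ leads from $V_1\setminus V_2$ into $V_2$. It is not a link of $F$, so $u<n$. Also $w\notin x$, since $w$ is reachable from both $v_1$ and $v_2$, and $u$ does not link to $v_2$. Player $u$ can replace $w$ by $v_2$ without loss, because $v_2$ reaches $w$ within $V_2$. This raises her score.
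- *$V_1$ and $V_2$ are disjoint.* We may assume $n\notin V_1$. The last player on the path headed by $v_1$ is below $n$ and reaches only vertices of $V_1$. Adding a link to $v_2$ gains her at least $|V_2|>c$ and raises her score.

Both cases are contradictions. Hence $x$ is good, or $x=\emptyset$, or $x=\{t_n\}$.

If $x=\emptyset$, let player 1 best reply. She then reaches more than $c$ others. So $\{t_1\}$ is a better reply for $n$.

If $x=\{t_n\}$, then $n$ earns $|P_n|-1-c$. If this is not positive, she can switch to $\emptyset$, and the previous case applies. Otherwise let players $n-1,\dots,2$ clean in turn, and let player 1 best reply with links to heads. Player 1 must reach $t_n$, or else adding that link would gain her $|P_n|>c$. She reaches it without using the link of $n$. So $\{t_1\}$ is again a better reply for $n$. □

*Proof of Proposition 1.* The set $\mathcal L$ of profiles reachable from a given one by weakly better replies is closed. If it contains a barren profile, the players can become inactive one by one. Otherwise apply Lemma 5 for $n=N,\dots,1$, each time restricting $\mathcal L$ to the good action just found. The result is a circle. □

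## Appendix B: Proof of Theorem 2

The next lemma is a version of a step in Bala and Goyal's analysis.

**Lemma 6** *From every strongly connected network, weakly better replies lead to a circle.*

*Proof.* A unilateral change that preserves strong connectivity and does not increase the number of links is a weakly better reply. It suffices to remove a link by such changes whenever the network is not a circle. This is immediate if some link is redundant.

Otherwise use an ear decomposition, which every strongly connected digraph has (Bang-Jensen and Gutin 2009, Ch. 5). The network consists of a strongly connected network $G$ on at least two vertices, together with a last ear $u\to x_1\to\dots\to x_r\to w$. Here $u,w\in G$, the $x_s$ are new vertices, and $r\ge1$ because no link is redundant. Let $u\to u'$ be a link of $G$. Player $x_r$ can move her link to $u'$, after which $u\to u'$ is redundant. □

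Put $D=\lceil c\rceil$ and $k=\lfloor(N-1)/c\rfloor$. Every profile is left with probability $O(\varepsilon)$. By flow balance, $\pi(a')\gtrsim\pi(a)$ if $a'$ arises from $a$ by a weakly better reply, and $\pi(a')\gtrsim\varepsilon\pi(a)$ if it arises by a boost. A circle is left with probability $O(\varepsilon^2)$, so a weakly better reply into a circle gains a further factor $1/\varepsilon$.

*Lower bound.* Start at $\mathbf 0$, with the tree consisting of player 1 alone. With a boost from player 1, a player outside the tree can link to its root and to up to $k-1$ other outside players, since $N-1-ck\ge0$. She becomes the new root. After $b$ boosts we can have a tree with $D-1$ links and $D\le N-1$ vertices.

The remaining players can now link, one after another, to the current root, each reaching at least $D\ge c$ others. Then every inactive player can link to the final root. The network is now strongly connected, and Lemma 6 applies. Hence $\pi(\mathcal C)\gtrsim\varepsilon^{b-1}\pi(\mathbf 0)$.

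*Upper bound.* Give a profile with $e$ links the rank $\max\{0,\lceil(D-1-e)/k\rceil\}$. We claim that a burst of $p\ge1$ probes lowers the rank by at most $p-1$.

By (F2), each probe adds at most $k$ links. So the claim holds unless every probe is kept and adds links. In that case, let $k'\ge1$ be the largest number added by a prober in the burst's first period. Her reach in that period is at least $ck'$ and at most $e+pk'$. Hence $p\ge c-e$, so $p-1\ge D-1-e$, which proves the claim.

Profiles of positive rank are barren. So from a nonempty profile of rank at least $g\ge1$, the expected number of steps until the chain hits $\mathbf 0$ or a rank below $g$ is $O(1/\varepsilon)$. Let $h_g$ be the largest probability, over such starting profiles, of hitting rank 0 before $\mathbf 0$. Put $h_g=1$ for $g\le0$. Then

$$h_g\lesssim\sum_{p=2}^{g+1}\varepsilon^{p-1}h_{g-p+1},$$

and so $h_g\lesssim\varepsilon^g$. The empty network has rank $b$ and cannot be left by a lone probe. The probability of getting from $\mathbf 0$ to $\mathcal C$ before returning to $\mathbf 0$ is therefore $O(\varepsilon^{b+1})$.

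From any circle, a cut followed by successive withdrawals from the end of the path leads to $\mathbf 0$ before a return to $\mathcal C$. This has probability $\gtrsim\varepsilon^2$. Flow balance for the chain watched on $\{\mathbf 0\}\cup\mathcal C$ gives $\pi(\mathcal C)\lesssim\varepsilon^{b-1}\pi(\mathbf 0)$.

Finally, Proposition 1 gives $\pi(a)\lesssim\pi(\mathbf 0)+\pi(\mathcal C)$ for every $a$. So $\pi(\mathbf 0)\asymp1$. □

## Appendix C: Proof of Theorem 3

Let $\varepsilon_i=\varepsilon^i$. For a background $F$ at level $n$, let $\pi(F)$ be the total probability of its extensions, and suppose that $\pi(F)>0$. Let $\mathcal L(F)$ be the set of extensions $a$ with $\pi(a)\asymp\pi(F)$. It is nonempty, and by (F3) every other extension has probability $O(\varepsilon\pi(F))$.

The set $\mathcal L(F)$ is closed. Indeed, let $y\ne a_m$ be a weakly better reply for $m\le n$ at $a\in\mathcal L(F)$. Let $W$ be the event that $m$ plays $y$ and the players above $m$ play as in $a$. Its inflow is $\gtrsim\varepsilon^m\pi(a)$, and its outflow is $\lesssim\varepsilon^m\pi(W)$. So $\pi(W)\asymp\pi(F)$.

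**Lemma 7** *If $F$ is orderly, $\pi(F)>0$, and $\mathcal L(F)$ contains no barren profile, then every profile in $\mathcal L(F)$ is a tour.*

*Proof.* We use induction on $n$. Every profile of $\mathcal L(F)$ in which $n$ plays a good action $x$ is a tour. This is immediate for $n=1$, and otherwise follows from the induction hypothesis for $(F,x)$. In these profiles $n$ is playing her unique best reply.

Let $W$ be the event that $F$ is played and the action of $n$ is good. Leaving $W$ requires a probe by a player above $n$, or a probe by $n$ together with another probe, or a probe by $n$ at a profile outside $\mathcal L(F)$. So the outflow of $W$ is $O(\varepsilon^{n+1}\pi(F))$.

It follows that no profile of $\mathcal L(F)\setminus W$ gives $n$ a good weakly better reply, for that would create an inflow of order $\varepsilon^n\pi(F)$. Hence $\mathcal L(F)\setminus W$ is closed. By Lemma 5 it is empty. □

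Put $d=\lfloor c\rfloor+1$. Say that $F$ has *type* $(s,n)$ if it is orderly at level $n$, the path $P_1$ has $s+1$ vertices, and $P_2,\dots,P_n$ are single vertices.

**Lemma 8** *Let $F$ have type $(s,n)$ and $\pi(F)>0$.*

*(a) If $2s+n\ge2d$, then $\mathcal L(F)$ contains no barren profile.*

*(b) If $2s+n\ge2d-1$, then in some profile of $\mathcal L(F)$ at least $d$ vertices of $P_1\cup\dots\cup P_n$, counting $t_1$ itself, are reachable from $t_1$.*

*Proof.* For $n=1$ the hypotheses say that $s\ge d$ and $s+1\ge d$ respectively, and both claims are immediate.

Let $n\ge2$ and $2s+n\ge2d-1$. If $\mathcal L(F)$ contains no barren profile, then (a) holds and (b) follows from Lemma 7. So suppose that it contains one. By closedness, $\pi(F,\emptyset)\asymp\pi(F)$.

Let $x=\{t_1\}$. A boost from player 1 takes $n$ from $\emptyset$ to $x$. So the flow into the event $(F,x)$ is $\gtrsim\varepsilon^{n+1}\pi(F)$.

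The background $(F,x)$ has type $(s+1,n-1)$, and $2(s+1)+n-1\ge2d$. By induction and Lemma 7, $\mathcal L(F,x)$ consists of tours that are not barren. As in the proof of Lemma 7,

$$\text{flow out of }(F,x)\ \lesssim\ \varepsilon^{n+1}\pi(F,x).\tag{1}$$

Hence $\pi(F,x)\asymp\pi(F)$. These tours therefore belong to $\mathcal L(F)$, which proves (b).

Now suppose that $2s+n\ge2d$. The background $(F,\emptyset)$ has type $(s,n-1)$, so (b) applies to it. Thus $x$ is a better reply for $n$ at some profile of $\mathcal L(F,\emptyset)$. This makes the flow into $(F,x)$ at least of order $\varepsilon^n\pi(F)$, contradicting (1). So there was no barren profile, which proves (a). □

The condition $c<\lfloor N/2\rfloor$ says that $N\ge2d$. Apply Lemmas 8(a) and 7 to the empty background, which has type $(0,N)$. Every profile with probability of order one is a circle, and all others have probability $O(\varepsilon)$. □

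## Appendix D: Proof of Theorem 4

We now number the players **from slowest to fastest**. Write $\varepsilon_i=\varepsilon^{\beta_i}$ with $\beta_1\ge\dots\ge\beta_N=1$. By (F3), it suffices to show that $\gamma_a(\beta)\ge1$ for every $a\ne\mathbf 0$ with $\pi(a)>0$. By continuity, it suffices to do so for a dense set of $\beta$. So fix $\beta$ such that no difference $\beta_i-\beta_h$ with $i\neq h$ is an integer. We must show that $\pi(\mathbf 0)=1-O(\varepsilon)$.

Put

$$\sigma_i=\frac{i+1}{2},\qquad H_i=\lceil\sigma_i\rceil\qquad(0\le i\le N).$$

The hypothesis on $c$ says that $c>H_N+2$. It implies $2c>N-1$.

**Loads.** We reveal a little randomness in advance. Whenever a probe by a player $i<N$ ends, after adjustment, with her playing $\{N\}$, she tosses a coin that shows heads with probability $2^{-N}$. After heads she is *resigned*, and her next probe will be $\emptyset$. After tails her next probe is drawn from the distribution that makes it uniform overall. That distribution still gives every action positive probability.

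The law of play is unchanged. A player's *state* is her action together with any pending coin, and it changes only when she probes. We write $\pi$ also for the stationary law of this extended chain.

Define the *loads* as follows. Let $z_N=\max\{|a_N|-1,0\}$. For $i<N$, let $z_i=0$ if $i$ is resigned, and $z_i=|a_i|$ otherwise. Write $|z|=\sum_i z_i$. All resigned players link to the same vertex, so every reach is at most $|z|+2$. Call a state *calm* if $|z|\le\sigma_N$.

**Lemma 9** *(a) If $z_i\ge1$, then with probability $\gtrsim\varepsilon\varepsilon_i$ the next step resets $z_i$ to 0 and changes no other player's state. The probability is $\gtrsim\varepsilon_i$ if $z_i\ge2$ or if the state is calm.*

*(b) Let $\delta\ne0$ be a vector of nonnegative integers, and let $i$ be the largest index in its support. If $|z|<H_N$, the probability that the next step raises $z_h$ by at least $\delta_h$ for every $h$ in the support is*

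$$O\big(\varepsilon_i(\varepsilon^{|\delta|}+\varepsilon^{H_N-|z|})\big).$$

*Proof.* (a) A player with two or more links has a negative payoff, and so does every active player in a calm state. A lone probe of $\emptyset$ then does the job. This covers $i=N$. In the remaining case, a boost from $N$ takes $i$ to $\{N\}$, and she tosses heads.

(b) By (F2), no probe adds more than one link. So a probe raises a load by at most one. It does so only if it is kept and adds a link, or if a resigned player rejects $\emptyset$.

Suppose the burst has $p$ probes. If one of them raises no load, then $p\ge|\delta|+1$. If all of them raise a load, we claim that $p\ge H_N-|z|+1$. Suppose not. A resigned player who probes in the burst's first period has just earned a negative payoff, and would keep $\emptyset$. So every prober in that period adds exactly one link. But every reach in that period is then at most $|z|+2+p\le H_N+2<c$, contrary to (F2). In both cases the bound follows from (F1). □

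Call $i\in\{1,\dots,N\}$ a *record* if $\beta_i+H_i>\beta_h+H_h$ for all $h>i$. The records mark the bottlenecks at successive time scales.

**Lemma 10** *(a) Let $m$ be an odd record. Let $E$ be an event determined by the states of players $1,\dots,m$, on which $z_1+\dots+z_m\le\sigma_m$. Then $\pi(E)\lesssim\pi(E\cap\{\text{calm}\})$.*

*(b) $\pi(z\ne0)=O(\varepsilon)$.*

*Proof.* We treat (b) as the case $m=0$, with $E$ the whole state space, and use downward induction on $m$. The case $m=N$ is trivial. Let $m<N$ and $\ell=\lfloor\sigma_m\rfloor$.

*Step 1: Nested sets.* Put $M_0=m$, and let $M_1<\dots<M_K=N$ be the records above $m$. *Block $k$* is the interval $(M_{k-1},M_k]$. Put $T_k=\beta_{M_k}+H_{M_k}$. Then $T_1>\dots>T_K$, and

$$\beta_i+H_i<T_k\qquad\text{for }M_{k-1}<i<M_k.\tag{2}$$

Let $j$ range over the vectors with entries in $\{0,\dots,N\}$ that are supported on $(m,N]$, ordered coordinatewise. For $j\ne0$, let $i(j)$ be the largest index in the support, and put

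$$A(j)=\beta_{i(j)}+\ell+|j|.$$

If $i(j)$ is in block $k$, call $j$ *high* when $A(j)\ge T_k$. If such a $j$ is not high, then $\ell+|j|<H_{M_k}$.

Let $\Lambda_k$ be the set of states in $E$ for which there is no high $j\le z$ with $i(j)\le M_k$. Then $E=\Lambda_0\supseteq\dots\supseteq\Lambda_K$, and $\Lambda_k$ is determined by the states of players $1,\dots,M_k$. Taking $j$ to be the restriction of $z$ to $(m,M_k]$, and noting that $\ell<H_{M_k}$, we get

$$\ell+z_{m+1}+\dots+z_{M_k}\le H_{M_k}-1\le\lfloor\sigma_{M_k}\rfloor\qquad\text{on }\Lambda_k,\ k\ge1.\tag{3}$$

In particular, states in $\Lambda_K$ are calm and have $|z|<H_N$.

Let $\varphi_k$ be the flow into $\Lambda_k$, and define

$$u_k=\pi(\Lambda_k\setminus\Lambda_K),\qquad Y(j)=\pi(\Lambda_K\cap\{z\ge j\}),\qquad Z=\max_j\varepsilon^{-|j|}Y(j).$$

The maximum includes $j=0$, for which $Y(0)=\pi(\Lambda_K)$. If $j$ is high, then $Y(j)=0$.

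*Step 2: Upward flows.* For $j\ne0$, the flow from $\Lambda_K\setminus\{z\ge j\}$ into $\{z\ge j\}$ is

$$\lesssim\ \varepsilon_{i(j)}\Big(\sum_{j'\le j,\ j'\ne j}\varepsilon^{|j|-|j'|}Y(j')+Z\varepsilon^{H_N-\ell}\Big).\tag{4}$$

To see this, apply Lemma 9(b) with $j'=\min(z,j)$ and $\delta=j-j'$. For the last term, note that the states of $\Lambda_K$ whose loads above $m$ equal a given vector $w$ have probability at most $Z\varepsilon^{|w|}$ and satisfy $|z|\le\ell+|w|$.

Let $i(j)$ be in block $k$, and balance the flows for $\Lambda_k\cap\{z\ge j\}$. By Lemma 9(a), the outflow is $\gtrsim\varepsilon_{i(j)}Y(j)$. The inflow from outside $\Lambda_k$ is at most $\varphi_k$. The inflow from $\Lambda_k\setminus\Lambda_K$ is $O(\varepsilon_{i(j)}u_k)$. The inflow from $\Lambda_K$ is bounded by (4). Hence

$$Y(j)\lesssim\frac{\varphi_k}{\varepsilon_{i(j)}}+u_k+Z\varepsilon^{H_N-\ell}+\sum_{j'\le j,\ j'\ne j}\varepsilon^{|j|-|j'|}Y(j').\tag{5}$$

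Next, $\varphi_k$ equals the flow out of $\Lambda_k$. The flow out of $E$ is $O(\eta)$, where $\eta=\varepsilon_m\pi(E)$ if $m>0$, and $\eta=0$ if $m=0$. The outflow from $\Lambda_k\setminus\Lambda_K$ is $O(\varepsilon_{M_k}u_k)$. Any other exit starts in $\Lambda_K$ and creates a high $j\le z$ with $i(j)\le M_k$. For such $j$ we have $A(j)\ge T_k$ and $\beta_{i(j)}+H_N\ge T_k$. So (4) gives

$$\varphi_k\lesssim\eta+\varepsilon_{M_k}u_k+Z\varepsilon^{T_k-\ell}.\tag{6}$$

*Step 3: Downward flows.* We show that

$$u_{k-1}-u_k=\pi(\Lambda_{k-1}\setminus\Lambda_k)\lesssim\varphi_k\,\varepsilon^{H_{M_{k-1}}-T_k}.\tag{7}$$

The idea is that only every second player has to be removed.

For $i$ in block $k$, put $p_i=1$ if $i$ is odd and $i<M_k$, and $p_i=0$ otherwise. Let $S_i$ be the set of states in $\Lambda_{k-1}\setminus\Lambda_k$ with $z_h\le p_h$ for all $M_{k-1}<h\le i$. Thus $S_{M_{k-1}}=\Lambda_{k-1}\setminus\Lambda_k$. The sequence $\lfloor\sigma_i\rfloor$ increases by one exactly at odd $i$. So by (3), or by the definition of $\ell$ if $k=1$,

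$$\ell+z_{m+1}+\dots+z_i\le\lfloor\sigma_i\rfloor\qquad\text{on }S_i.\tag{8}$$

The set $S_{M_k}$ is empty. Indeed, take a state in it and any $j\le z$ with $i=i(j)$ in block $k$. Then $i<M_k$, and (8) and (2) give $A(j)\le\beta_i+H_i<T_k$. So the state would lie in $\Lambda_k$.

Put $\theta_i=H_i-H_{i-1}$, which is 1 for even $i$ and 0 for odd $i$. Resetting $z_i$ takes a state of $S_{i-1}\setminus S_i$ into $S_i\cup\Lambda_k$. We claim that the resulting flow is

$$\gtrsim\ \varepsilon_i\,\varepsilon^{\theta_i}\,\pi(S_{i-1}\setminus S_i).$$

For even $i$ this is Lemma 9(a). For odd $i$, the same lemma handles the states with $z_i\ge2$, and these are all the states unless $i=M_k$. If $i=M_k$ is odd, it remains to consider $E'=S_{i-1}\cap\{z_i=1\}$. This event is determined by the states of players $1,\dots,i$. By (8), it satisfies $z_1+\dots+z_i\le\sigma_i$. The induction hypothesis gives $\pi(E')\lesssim\pi(E'\cap\{\text{calm}\})$, and Lemma 9(a) applies once more. This proves the claim.

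Leaving $S_i$ requires either entering $\Lambda_k$ or a probe by one of the players $1,\dots,i$. So the flow into $S_i$, which equals its outflow, is $\lesssim\varphi_k+\varepsilon_i\pi(S_i)$. Together with the claim, this yields

$$\pi(S_{i-1})\lesssim\varepsilon^{-\theta_i}\big(\pi(S_i)+\varphi_k/\varepsilon_i\big).$$

Iterating through the block, we get

$$\pi(S_{M_{k-1}})\lesssim\varphi_k\sum_{i\text{ in block }k}\varepsilon^{H_{M_{k-1}}-H_i-\beta_i}.$$

By (2), this gives (7).

*Step 4: Combining the estimates.* Put

$$f_k=\varphi_k\varepsilon^{\ell-T_k},\qquad v_k=u_k\varepsilon^{\ell-H_{M_k}},\qquad\xi=\eta\,\varepsilon^{\ell-T_1}.$$

Then (6) and (7) give

$$f_k\lesssim\xi+v_k+Z,\qquad v_{k-1}\lesssim v_k+f_k .$$

Since $v_K=0$, all $f_k$ and $v_k$ are $O(Z+\xi)$.

Now divide (5) by $\varepsilon^{|j|}$, for a vector $j\neq0$ that is not high. Its first three terms become

$$f_k\,\varepsilon^{T_k-A(j)},\qquad v_k\,\varepsilon^{H_{M_k}-\ell-|j|},\qquad Z\,\varepsilon^{H_N-\ell-|j|}.$$

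All three exponents are positive. Induction on $|j|$ therefore gives $Z\lesssim Y(0)+o(Z+\xi)$. Consequently

$$Z+v_0\lesssim\pi(\Lambda_K)+\xi.\tag{9}$$

If $m$ is an odd record, then $\ell=H_m$. So $v_0=u_0$, and $\xi=\varepsilon^{\beta_m+H_m-T_1}\pi(E)=o(\pi(E))$. Since $\pi(E)=u_0+\pi(\Lambda_K)$, inequality (9) gives $\pi(E)\lesssim\pi(\Lambda_K)$. This proves (a).

If $m=0$, then $\ell=\xi=0$ and $u_0=\varepsilon v_0$. By (9),

$$\pi(z\ne0)\le u_0+\sum_{|j|=1}Y(j)\lesssim\varepsilon(v_0+Z)\lesssim\varepsilon .$$

This proves (b). □

It remains to pass from loads to links. When $z=0$ every reach is at most 2, so a new link gains an inactive player at most $3<c$. A lone probe therefore cannot make her active. By Lemma 10(b) and (F1), the flow into $\{a_i\ne\emptyset\}$ is $O(\varepsilon\varepsilon_i)$.

When $z=0$ every active player has a negative payoff. So the flow out of $\{a_i\ne\emptyset\}$ is $\gtrsim\varepsilon_i\,\pi(a_i\ne\emptyset,\ z=0)$. Together with Lemma 10(b), this gives $\pi(a_i\ne\emptyset)=O(\varepsilon)$ for every $i$. Theorem 4 follows. □

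## References

Bala, V., & Goyal, S. (2000). A noncooperative model of network formation. *Econometrica, 68*, 1181–1229.

Bang-Jensen, J., & Gutin, G. (2009). *Digraphs: Theory, algorithms and applications* (2nd ed.). London: Springer.

Bergin, J., & Lipman, B. L. (1996). Evolution with state-dependent mutations. *Econometrica, 64*, 943–956.

Chasparis, G. C., Arapostathis, A., & Shamma, J. S. (2013). Aspiration learning in coordination games. *SIAM Journal on Control and Optimization, 51*, 465–490.

Cui, Z., Wang, S., Zhang, J., & Zu, L. (2013). Stochastic stability in one-way flow networks. *Mathematical Social Sciences, 66*, 410–421.

Feri, F. (2007). Stochastic stability in networks with decay. *Journal of Economic Theory, 135*, 442–457.

Freidlin, M. I., & Wentzell, A. D. (1984). *Random perturbations of dynamical systems*. New York: Springer.

Huttegger, S. M., Skyrms, B., & Zollman, K. J. S. (2013). Probe and adjust in information transfer games. *Erkenntnis*. doi:10.1007/s10670-013-9467-y.

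Leslie, D. S., & Collins, E. J. (2003). Convergent multiple-timescales reinforcement learning algorithms in normal form games. *Annals of Applied Probability, 13*, 1231–1251.

Pradelski, B. S. R., & Young, H. P. (2012). Learning efficient Nash equilibria in distributed systems. *Games and Economic Behavior, 75*, 882–897.

Young, H. P. (1993). The evolution of conventions. *Econometrica, 61*, 57–84.
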